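\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Tight Bounds on Sample Reuse for Online Nonconvex\\ Optimization with Smooth Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how the oracle complexity of online nonconvex optimization depends on the reuse of samples, the device behind the online SPIDER-ADMM of Huang, Chen and Huang. Suppose that every sample loss is $L$-smooth, the initial gap is at most $\Delta$, and the gradient noise at $x$ has standard deviation at most $\sigma+\beta\|x-x_0\|$, where $0\le\beta\le L$. For a squared stationarity residual $\epsilon$, put $T=L\Delta/\epsilon$ and $S=\sigma/\sqrt\epsilon+\beta\Delta/\epsilon$. If $S$ and $T$ exceed an absolute constant, we prove that every randomized algorithm making at most $R$ calls to previously used samples needs
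\[
\Omega\Big(S^2+ST+\frac{S^2T^2}{R+T}\Big)
\]
first-order calls on some instance of dimension polynomial in $S$ and $T$. Moreover, online SPIDER-ADMM with suitable batch sizes matches this bound for every $R$, given a feasible start, $L\ge1$ and a constraint matrix of full row rank, with constants depending on the constraint matrices. Thus, with uniformly bounded noise and one evaluation per sample, smoothness of the samples does not improve the $\epsilon^{-2}$ complexity of stochastic gradient descent. If the noise is bounded only at the starting point, the complexity is $\Theta(\epsilon^{-3})$ without reuse and $\Theta(\epsilon^{-2})$ with unlimited reuse, even when the population gradient is bounded.
\end{abstract}

\section{Introduction}
The alternating direction method of multipliers (ADMM) separates a loss from its regularizers, so that each can be handled by a simple step. When the loss is an expectation, the problem is
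\begin{equation}\label{eq:P}
\min_{x,y}\ f(x)+\sum_{j=1}^m g_j(y_j)\quad\text{s.t.}\quad Ax+\sum_{j=1}^mB_jy_j=c,
\qquad f(x)=\E_\zeta[f(x;\zeta)],
\end{equation}
where $f$ is smooth and nonconvex, and the $g_j$ are real-valued and convex. Cost is measured in calls to the incremental first-order oracle (IFO), which evaluates one sample loss and its gradient at one point. As in \cite{hch}, $\epsilon$ bounds the \emph{squared} stationarity residual. Our $\epsilon^{-2}$ is therefore the $\epsilon^{-4}$ of papers that bound its norm, and we convert all quoted rates.

Stochastic gradient descent (SGD) \cite{gl} and stochastic ADMM \cite{hc} evaluate each sample once, and they use $O(\epsilon^{-2})$ calls under bounded variance. Huang, Chen and Huang \cite{hch} combined ADMM with the SPIDER estimator \cite{spider} and stated the bound $O(\epsilon^{-3/2})$. Their method needs every sample loss to be smooth. It also needs a second evaluation of many samples, as do other variance-reduced methods \cite{storm}. A Hessian-vector product can replace this evaluation \cite{second}, but it is not a first-order query. Finally, the assumptions of \cite{hch} bound the population gradient and do not bound the noise.

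The existing lower bounds do not measure the value of the second evaluation. Arjevani et al.\ \cite{acd} proved $\Omega(\epsilon^{-2})$ when the samples need not be smooth, and $\Omega(\epsilon^{-3/2})$ when they are smooth in mean square. Both bounds allow several evaluations per sample. Drori and Shamir \cite{ds} proved lower bounds specific to SGD. More recently, Peng, Tang and Jia \cite{ptj} showed that SPIDER is optimal for finite sums of individually smooth losses, with unrestricted reuse. Fazla et al.\ \cite{fazla} allowed the variance to grow quadratically with the distance from the start. They obtained $\Omega(\epsilon^{-3})$ without smoothness of the samples and $\Theta(\epsilon^{-2})$ with mean-square smoothness. Two questions remain:
\begin{itemize}
\item \emph{If all samples are smooth, must they be evaluated again, and how often?}
\item \emph{How does the answer change if the noise is bounded only at the starting point?}
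\end{itemize}
We settle both up to constant factors, in high dimension. Table~\ref{tab} summarizes the rates.

\begin{table}[t]
\centering
\caption{IFO complexity with smooth samples and at most $R$ repeated calls, for fixed $L\ge1$, $\Delta>0$, $\sigma>0$ and unrestricted dimension. The earlier bounds assume mean-square smoothness, while ours hold when every sample is smooth. Our upper bounds assume a feasible start and $A$ of full row rank.}\label{tab}
\smallskip
\begin{tabular}{c|c|c|c}
\hline
\textbf{Noise bounded}&\textbf{Repeated calls}&\textbf{Earlier lower bound}&\textbf{This paper}\\\hline
&$R\le\epsilon^{-1}$&$\Omega(\epsilon^{-3/2})$ \cite{acd}&$\Theta(\epsilon^{-2})$\\
everywhere&$\epsilon^{-1}\le R\le\epsilon^{-3/2}$&$\Omega(\epsilon^{-3/2})$ \cite{acd}&$\Theta(\epsilon^{-3}/R)$\\
&$R\ge\epsilon^{-3/2}$&$\Omega(\epsilon^{-3/2})$ \cite{acd}&$\Theta(\epsilon^{-3/2})$\\\hline
&$R\le\epsilon^{-1}$&$\Omega(\epsilon^{-2})$ \cite{fazla}&$\Theta(\epsilon^{-3})$\\
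only at $x_0$&$\epsilon^{-1}\le R\le\epsilon^{-2}$&$\Omega(\epsilon^{-2})$ \cite{fazla}&$\Theta(\epsilon^{-4}/R)$\\
&$R\ge\epsilon^{-2}$&$\Omega(\epsilon^{-2})$ \cite{fazla}&$\Theta(\epsilon^{-2})$\\\hline
\end{tabular}
\end{table}

\subsection*{Challenges and Contributions}
Lower bounds for stationary points hide a chain of directions that must be found in order \cite{cdhs}. To separate first evaluations from repeated ones, we face two \textbf{challenges}:
\begin{itemize}
\item The usual constructions move the noise to whichever direction is being sought. Noise that moves this quickly makes the samples nonsmooth. Spreading fixed noise over all $T$ directions preserves smoothness, but it divides the variance protecting each direction by $T$.
\item A repeated call can cancel noise in an earlier answer, and the algorithm may choose which sample to revisit after seeing all earlier answers.
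\end{itemize}
We resolve the first by revealing all directions through \emph{one} noisy block of variables. A direction that has been found is stored in another block, which frees the noisy block for the next one. We resolve the second by dominating the whole interaction with linear observations of a Gaussian vector. Our \textbf{contributions} are the following, with $S$ and $T$ as in the abstract:
\begin{itemize}
\item[1)] For large $S,T$ and polynomial dimension, we prove the lower bound $\Omega(S^2+ST+S^2T^2/(R+T))$ for arbitrary randomized algorithms. To our knowledge the last term is new for smooth samples, already at $R=0$. The first two terms agree with the known mean-square bounds \cite{acd,fazla}.
\item[2)] For $A$ of full row rank, a feasible start and $L\ge1$, we show that changing the batch sizes of online SPIDER-ADMM traces out the whole optimal tradeoff.
\item[3)] We show that a bound on the population gradient cannot replace a bound on the variance. Under the assumptions stated in \cite{hch}, no online algorithm achieves $o(\epsilon^{-2})$.
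\end{itemize}
Several ingredients are borrowed. The bounded radial map comes from \cite{cdhs}, and smooth detection of the last completed stage appears in \cite{acd}. Giving each sample a weakly informative copy of a direction, and using the true direction only inside flat gates, is the idea of \cite{ptj}, who also report related work of Jin on bounded noise. Increasing the variance by forcing a long journey is the idea of \cite{fazla}. The shared noisy block and the separate accounting of the two kinds of calls are what produce the tradeoff.

\subsection*{Notations}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $[M]=\{1,\dots,M\}$, $r_+=\max\{r,0\}$, $y=(y_1,\dots,y_m)$, $g(y)=\sum_jg_j(y_j)$ and $By=\sum_jB_jy_j$. The smallest eigenvalue of $AA^\top$ is $\sigma_A$. The letter $C$ denotes an absolute constant that may change from line to line.

\section{Preliminaries}
In this section, we fix the goal, the oracle and the assumptions. Let
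\[
\mathcal L_\rho(x,y,z)=f(x)+g(y)-\ip z{Ax+By-c}+\frac\rho2\|Ax+By-c\|^2,
\]
and let $\partial\mathcal L(x,y,z)=\big(\nabla f(x)-A^\top z,\ \partial g(y)-B^\top z,\ c-Ax-By\big)$.

\begin{definition}[\cite{hch}]
A random point $(x,y,z)$ is $\epsilon$-stationary if $\E[\dist(0,\partial\mathcal L(x,y,z))^2]\le\epsilon$.
\end{definition}

\begin{definition}
Let $\zeta^1,\zeta^2,\dots$ be independent samples, accessible only through the oracle. A call $(x,i)$ returns $f(x;\zeta^i)$ and $\nabla f(x;\zeta^i)$. It is \emph{fresh} if $i$ is the next unused label, and \emph{repeated} if $i$ was used at any earlier time. An \emph{$(N,R)$-algorithm} makes at most $N$ calls on every transcript, of which at most $R$ are repeated. Its calls and its output are arbitrary measurable functions of its random coins and the previous answers.
\end{definition}

\begin{assumption}\label{a1}
Every $\nabla f(\cdot\,;\zeta)$ is $L$-Lipschitz, and $\E[\nabla f(x;\zeta)]=\nabla f(x)$.
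\end{assumption}
\begin{assumption}\label{a2}
For some $\sigma\ge0$, $\beta\in[0,L]$ and all $x$,
\[
\big(\E\|\nabla f(x;\zeta)-\nabla f(x)\|^2\big)^{1/2}\le\sigma+\beta\|x-x_0\|.
\]
\end{assumption}
\begin{assumption}\label{a3}
The start $(x_0,y^0)$ is feasible, and its objective value exceeds the infimum of \eqref{eq:P} by at most $\Delta$.
\end{assumption}
\begin{assumption}\label{a4}
$A$ has full row rank.
\end{assumption}

The case $\beta=0$ is the usual uniform variance bound. The case $\beta=L$ only requires the variance at $x_0$ to be at most $\sigma^2$, since $\nabla f(x;\zeta)-\nabla f(x_0;\zeta)$ has standard deviation at most $L\|x-x_0\|$. Assumption~\ref{a4} lets us control a multiplier $z$ by $A^\top z$, a step that the analysis of \cite{hch} also takes. Throughout,
\[
T=\frac{L\Delta}{\epsilon},\qquad S=\frac{\sigma}{\sqrt\epsilon}+\frac{\beta\Delta}{\epsilon},\qquad
\mathcal N(R)=S^2+ST+\frac{S^2T^2}{R+T}.
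\]

\section{Hard Instance with a Shared Noisy Block}
In this section, we construct the unscaled instance. Its parameters are integers $M,D\ge1$ and reals $\lambda\ge1$, $s_0,s_1\ge0$, with $s=s_0+s_1>0$. The variable is
\[
w=(\tau,p,u_1,\dots,u_M)\in\mathbb R\times\mathbb R^D\times(\mathbb R^D)^M .
\]
Here $p$ is the shared noisy block and the $u_t$ are storage blocks. The hidden directions, called \emph{keys}, are vectors $a_1,\dots,a_M\in\mathbb R^D$ with $1\le\|a_t\|\le2$.

Let $\varphi(u)=\sqrt{1+\|u\|^2}$ and $\psi(u)=\nabla\varphi(u)=u/\varphi(u)$. The Jacobian of $\psi$ is
\[
J(u)=\frac{I-\psi(u)\psi(u)^\top}{\varphi(u)}.
\]
Thus $\|\psi\|<1$, $\|J\|\le1$, and the derivative of $J$ is bounded independently of $D$. Fix a $C^2$ function $\Gamma$ with $\Gamma=0$ on $(-\infty,\frac14]$, $\Gamma=1$ on $[\frac12,\infty)$ and $0\le\Gamma'\le8$. For example, on $[\frac14,\frac12]$ take $\Gamma(r)=6v^5-15v^4+10v^3$ with $v=4r-1$. Put $\Gamma_0=1$, and for $t\in[M]$ define
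\begin{gather*}
\alpha_t=\ip{\psi(p)}{a_t},\qquad\theta_t=\ip{\psi(u_t)}{a_t},\qquad\Gamma_t=\Gamma(\theta_t),\\
\pi_t=\Gamma_{t-1}\prod_{k=t}^M(1-\Gamma_k),\qquad h_t=2+\alpha_t+\Gamma(\alpha_t)(2+\theta_t)\in[0,8].
\end{gather*}
The weight $\pi_t$ detects that key $t-1$ is the last stored key. With $W(\tau)=\int_0^\tau(1-\Gamma(r-M-1))\,dr$, the population loss is
\begin{equation}\label{eq:F}
F(w)=\frac12\varphi(p)+\sum_{t=1}^M\Big[\frac12\varphi(u_t)-1400\big(\theta_t-\tfrac18\big)_+^3\Big]-W(\tau)-\Gamma(\tau-M)\sum_{t=1}^M\pi_th_t .
\end{equation}
The term $W$ drives $\tau$ beyond $M$, where the last sum is switched on. The active $h_t$ then pulls $p$ toward $a_t$, and afterwards pulls $u_t$ toward $a_t$. The cubic term holds $u_t$ in place when $p$ moves on.

A sample is $\zeta=(\chi,\xi_1,\dots,\xi_M)$. Its entries are independent $N(0,I/D)$ vectors, each conditioned to have norm at most $2$. The sample loss is
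\begin{equation}\label{eq:Fz}
F(w;\zeta)=F(w)-\lambda\,\Gamma(\tau-M)\sum_{t=1}^M\pi_t\ip{\psi(p)}{\xi_t}+\Big(s_0+\frac{s_1\tau}M\Big)\ip p\chi .
\end{equation}
By symmetry, its mean is $F$. A fresh call sees the next key through noise of size at least $s$. A repeated call can remove $\chi$, but noise of size $\lambda$ remains.

\section{Online SPIDER-ADMM with Limited Reuse}
In this section, we state the method that attains the lower bound. Algorithm~\ref{alg} is the online SPIDER-ADMM of \cite{hch}, with the identity as proximal matrix for $x$, a particular initial multiplier, and batch sizes that are no longer tied by $b_2=\sqrt{b_1}$. We use
\[
\rho=\frac{500L}{\sigma_A},\qquad LI\preceq H_j\preceq(L+\rho\|B_j\|^2)I .
\]
The choice $H_j=(L+\rho\|B_j\|^2)I-\rho B_j^\top B_j$ makes each $y_j$-update a proximal step. Repeated calls occur only in the recursive estimate, so there are none when $q=1$.

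\begin{algorithm}[ht]
\caption{Online SPIDER-ADMM with free batch sizes}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $K,q,b_1,b_2$ and a feasible point $(x_0,y^0)$.
\FOR{$k=0,\dots,K-1$}
\IF{$q$ divides $k$}
\STATE Let $v_k$ be the average of $\nabla f(x_k;\zeta)$ over $b_1$ new samples.
\ELSE
\STATE Let $v_k-v_{k-1}$ be the average of $\nabla f(x_k;\zeta)-\nabla f(x_{k-1};\zeta)$ over $b_2$ new samples.
\ENDIF
\STATE If $k=0$, set $z_0=(AA^\top)^{-1}Av_0$.
\STATE For $j=1,\dots,m$, set $y_j^{k+1}=\arg\min_{y_j}\mathcal L_\rho\big(x_k,(y^{k+1}_{<j},y_j,y^k_{>j}),z_k\big)+\frac12(y_j-y_j^k)^\top H_j(y_j-y_j^k)$.
\STATE $x_{k+1}=\arg\min_x\ \ip{v_k-A^\top z_k}x+2L\|x-x_k\|^2+\frac\rho2\|Ax+By^{k+1}-c\|^2$.
\STATE $z_{k+1}=z_k-\rho(Ax_{k+1}+By^{k+1}-c)$.
\ENDFOR
\STATE \textbf{Output:} $(x_k,y^k,z_k)$ for a uniformly random $k\in[K]$.
\end{algorithmic}
\end{algorithm}

\section{Complexity Analysis}
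In this section, we state the lower bound and then the matching upper bound.

\subsection{Lower Bound for All Algorithms}
The proofs for this subsection are in Appendix~\ref{app:low}. The first lemma bounds the smoothness, the noise and the gap.

\begin{lemma}\label{lem:reg}
There is an absolute constant $C_0\ge1$ such that, for all $w$ and $\zeta$,
\begin{gather*}
\|\nabla^2F(w;\zeta)\|\le C_0\lambda+\frac{2s_1}M,\qquad
\|\nabla F(w;\zeta)-\nabla F(w)\|\le C_0\lambda\mathbf 1_{\{\tau>M\}}+2s_0+\frac{2s_1}M\|w\|,\\
F(0)-\inf F\le C_0M,\qquad\|\nabla F(w)\|\le C_0\sqrt M .
\end{gather*}
\end{lemma}

The next two lemmas show that a small gradient requires the last key, and that this key is expensive to find.

\begin{lemma}\label{lem:stat}
If $\|\nabla F(w)\|<\frac18$, then $\theta_M>\frac12$.
\end{lemma}

\begin{lemma}\label{lem:info}
Let $N\ge1$ and $D\ge s^2+C\log(2MN)$, with $C$ large enough. Suppose that
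\begin{equation}\label{eq:budget}
\frac N{s^2}+\frac R{\lambda^2}\le2^{-14}M .
\end{equation}
Then for every $(N,R)$-algorithm there are keys for which its output on \eqref{eq:Fz} has $\theta_M<\frac18$ with probability at least $\frac34$.
\end{lemma}

Rescaling the instance and choosing $\lambda$ according to $R$ gives the main result.

\begin{theorem}\label{th:low}
There are absolute constants $c_0,C_1>0$ with the following property. Let $L,\Delta,\epsilon>0$, $\sigma\ge0$ and $\beta\in[0,L]$ satisfy $\min\{S,T\}\ge C_1$. For every $(N,R)$-algorithm with $N\le c_0\,\mathcal N(R)$, there is an instance satisfying Assumptions~\ref{a1}--\ref{a4} on which its output is not $\epsilon$-stationary.

The instance has $m=1$, $A=I$, $B_1=-I$, $g_1=0$, $c=x_0=y^0=0$ and dimension $O(TS^2+T\log T)$. For all $x$ and all $\zeta$, it satisfies
\[
\|\nabla f(x)\|^2\le L\Delta,\qquad\|\nabla f(x;\zeta)-\nabla f(x)\|\le\sigma+\beta\|x\| .
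\]
\end{theorem}

\begin{remark}
For $R=O(T)$ the bound is $\Omega(S^2T)$, the cost of minibatch SGD. At the other end, if $S=O(T)$ and $S$ is large, an algorithm with the optimal cost $O(ST)$ must be allowed $\Omega(ST)$ repeated calls.
\end{remark}

\begin{remark}
If $R=0$, the terms containing $\xi_t$ can be deleted from \eqref{eq:Fz} without changing the proof. For $\beta=0$ the noise is then purely additive: $f(x;\zeta)=f(x)+\ip\zeta x$ with $\|\zeta\|\le\sigma$. With such noise, repeated calls give exact gradient differences, so Algorithm~\ref{alg} with $q=K$ and $b_2=1$ needs only $O(S^2+T)$ calls, by Lemma~\ref{lem:admm} below. Forbidding reuse turns this sum into the product $S^2T$.
\end{remark}

\begin{remark}
Take $L=\Delta=\beta=1$ and $\sigma=0$. The instances satisfy Assumptions 1--4 of \cite{hch}, with population gradient bound $\delta=1$. Yet they require $\Omega(\epsilon^{-2})$ calls for every $R$. Hence the online bound $O(\epsilon^{-3/2})$ of \cite{hch} needs a further hypothesis. Its proof uses $\delta^2$ as a bound on the variance at every point. Under that hypothesis, which is our case $\beta=0$, the exponent $3/2$ cannot be improved.
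\end{remark}

\subsection{Matching Bound for Online SPIDER-ADMM}
The proofs for this subsection are in Appendix~\ref{app:up}. They follow the augmented Lagrangian argument of \cite{hch} and the variance recursion of \cite{spider}. Let
\[
X=\sum_{k=0}^{K-1}\|x_{k+1}-x_k\|^2,\qquad Y=\sum_{k=0}^{K-1}\|y^{k+1}-y^k\|^2,\qquad
\mathcal E=\sum_{k=0}^{K-1}\|v_k-\nabla f(x_k)\|^2 .
\]

\begin{lemma}\label{lem:admm}
Let Assumptions~\ref{a1}, \ref{a3} and \ref{a4} hold with $L\ge1$. For arbitrary vectors $v_k$, steps 8--11 of Algorithm~\ref{alg} give
\[
L^2(X+Y)\le2L\Delta+2\mathcal E,\qquad
\sum_{k=1}^K\dist(0,\partial\mathcal L(x_k,y^k,z_k))^2\le C_A(L\Delta+\mathcal E),
\]
where $C_A\ge1$ depends only on $m$, $\sigma_A$, $\|A\|$ and $\max_j\|B_j\|$.
\end{lemma}

\begin{theorem}\label{th:up}
Let Assumptions~\ref{a1}--\ref{a4} hold with $L,S,T\ge1$, and let $R\ge0$. Set
\[
K=\lceil4C_AT\rceil,\quad b_1=\Big\lceil\frac{8C_A\sigma^2}\epsilon+\frac{16\beta^2K^2}{L^2}\Big\rceil,\quad
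q=\max\Big\{1,\Big\lfloor\min\Big\{\frac R{8K},S\Big\}\Big\rfloor\Big\},\quad b_2=8q .
\]
Then Algorithm~\ref{alg} returns an $\epsilon$-stationary point. It makes at most $R$ repeated calls and $O(\mathcal N(R))$ calls in total, with a constant depending only on $C_A$.
\end{theorem}

\begin{remark}
For the constraints in Theorem~\ref{th:low}, $C_A$ is an absolute constant, so the two theorems match in all parameters. Table~\ref{tab} lists the cases $\beta=0$ and $\beta=L$.
\end{remark}

\section{Conclusion}
In this paper, we determined the value of repeated evaluations in online nonconvex optimization with smooth samples. Under the conditions of Theorems~\ref{th:low} and~\ref{th:up}, the complexity is $\Theta(S^2+ST+S^2T^2/(R+T))$. Beyond retuning its batch sizes, online SPIDER-ADMM can therefore be improved by at most a constant factor, whatever the budget for reuse. Our results do not cover fixed dimension, and the upper bound does not cover matrices $A$ without full row rank.

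\appendix
\section{Supplementary Materials}

\subsection{Analysis of the Lower Bound}\label{app:low}
We start with two auxiliary lemmas. The first shows that switching between stages has a cost in smoothness that does not depend on $M$.

\begin{lemma}\label{lem:mix}
Let $k_1,\dots,k_M$ be $C^2$ functions of $w$ whose values, gradients and Hessians have norm at most $\kappa$. Then the value, gradient and Hessian of $\sum_t\pi_tk_t$ have norm at most $C\kappa$.
\end{lemma}
\begin{proof}
Take independent bits with success probabilities $\Gamma_1,\dots,\Gamma_M$. Let $I^*$ be the position of the last success, with $I^*=0$ if there is none. Then $\pi_t=\Pr(I^*=t-1)$, so $\sum_t\pi_t\le1$.

Fix numbers $\kappa_t\in[-1,1]$, put $\kappa_{M+1}=0$, and let $P=\sum_t\kappa_t\pi_t=\E[\kappa_{I^*+1}]$. This is multilinear in the $\Gamma_i$. Bit $i$ affects $I^*$ only if all later bits fail. Hence, for $i<j$,
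\[
\Big|\frac{\partial P}{\partial\Gamma_i}\Big|\le2\prod_{k>i}(1-\Gamma_k),\qquad
\Big|\frac{\partial^2P}{\partial\Gamma_i\partial\Gamma_j}\Big|\le2\prod_{k>i,\,k\ne j}(1-\Gamma_k).
\]
Since $\Gamma\ge0$, Taylor's formula gives $(\Gamma')^2\le2\|\Gamma''\|_\infty\Gamma$. Therefore
\begin{align*}
\sum_i\Big(\frac{\partial P}{\partial\theta_i}\Big)^2&\le C\sum_i\Gamma_i\prod_{k>i}(1-\Gamma_k)\le C,\\
\sum_{i<j}\Big(\frac{\partial^2P}{\partial\theta_i\partial\theta_j}\Big)^2&\le C\sum_{i<j}\Gamma_i\Gamma_j\prod_{k>i,\,k\ne j}(1-\Gamma_k)\le C .
\end{align*}
Indeed, the summands are probabilities of disjoint events: that the last success is at $i$, and that the last two successes are at $i,j$. The diagonal second derivatives are at most $2\|\Gamma''\|_\infty$ in absolute value. So $P$ has bounded gradient and Hessian in $\theta$.

The $\theta_t$ depend on disjoint blocks of $w$ and have bounded first and second derivatives. Thus $P$ also has bounded gradient and Hessian in $w$. At a given point and for a unit direction $e$, choosing the signs $\kappa_t$ yields
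\[
\sum_t|\partial_e\pi_t|\le C,\qquad\sum_t|\partial_e^2\pi_t|\le C .
\]
The product rule now proves the lemma.
\end{proof}

\begin{lemma}\label{lem:align}
Let $\|a\|\ge1$ and $\mu\ge1$. If $G=\frac12\psi(u)-\mu J(u)a$ has norm less than $\frac18$, then $\ip{\psi(u)}a>\frac12$.
\end{lemma}
\begin{proof}
Put $e=a/\|a\|$, $r=\ip{\psi(u)}e$, $\omega=1/\varphi(u)$ and $\nu=\mu\|a\|\omega\ge\omega$. Since $\|\psi(u)\|^2=1-\omega^2$,
\[
\ip Ge=\frac r2-\nu(1-r^2),\qquad\ip G{\psi(u)}=\frac{1-\omega^2}2-\nu\omega^2r .
\]
If $r<-\frac12$, the first quantity is below $-\frac14$. If $|r|\le\frac12$ and $\nu\ge\frac12$, it is at most $-\frac18$. If $|r|\le\frac12$ and $\nu<\frac12$, then $\omega<\frac12$ and the second quantity is at least $\frac38-\frac1{16}$. Each case contradicts $\|G\|<\frac18$. So $r>\frac12$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Apart from its last term, \eqref{eq:F} is a sum of $M+2$ functions of disjoint blocks, each with bounded gradient and Hessian. This part has gradient at most $C\sqrt M$ and Hessian at most $C$.

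Apply Lemma~\ref{lem:mix} with $k_t=\Gamma(\tau-M)h_t$, and then with $k_t=\lambda\Gamma(\tau-M)\ip{\psi(p)}{\xi_t}$. The first sum has gradient and Hessian at most $C$. The second has gradient and Hessian at most $C\lambda$, and it vanishes for $\tau\le M+\frac14$. The last term of \eqref{eq:Fz} has Hessian at most $2s_1/M$ and gradient at most $2s_0+2s_1\|w\|/M$.

Finally, $F(0)=(M+1)/2$. Since $\varphi\ge1$, $\theta_t\le2$, $W\le M+2$ and $\sum_t\pi_th_t\le8$, we have $F\ge F(0)-CM$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stat}]
Since $h_t\ge0$, we have $\partial_\tau F\le-W'(\tau)$, and $W'(\tau)=1$ for $\tau\le M+1$. So $\tau>M+1$ and $\Gamma(\tau-M)=1$. Then
\[
\nabla_{u_t}F=\tfrac12\psi(u_t)-\mu_tJ(u_t)a_t,\qquad
\mu_t=4200\big(\theta_t-\tfrac18\big)_+^2+\Gamma'(\theta_t)\sum_kh_k\frac{\partial\pi_k}{\partial\Gamma_t}+\pi_t\Gamma(\alpha_t).
\]
In terms of the bits in the proof of Lemma~\ref{lem:mix}, the sum over $k$ is a difference of two conditional expectations of a variable in $[0,8]$. Its absolute value is thus at most $8$.

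If $\theta_t\in[\frac14,\frac12]$, then $\mu_t\ge4200/64-64>1$, and Lemma~\ref{lem:align} gives the contradiction $\theta_t>\frac12$. Hence $\Gamma_t\in\{0,1\}$ and $\Gamma'(\theta_t)=0$ for all $t$.

Suppose that $\theta_M\le\frac12$, so that $\Gamma_M=0$. Then exactly one $t\in[M]$ has $\pi_t=1$, the other weights vanish, and $\Gamma_t=0$. For this $t$,
\[
\nabla_pF=\tfrac12\psi(p)-\big(1+\Gamma'(\alpha_t)(2+\theta_t)\big)J(p)a_t .
\]
Lemma~\ref{lem:align} gives $\alpha_t>\frac12$. Thus $\Gamma(\alpha_t)=1$ and $\mu_t\ge1$. A second application gives $\theta_t>\frac12$, which contradicts $\Gamma_t=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
Fix the coins of the algorithm. Until Step 5, let the keys be independent $N(0,2I/D)$ vectors, and let the entries of $\zeta^1,\dots,\zeta^N$ be independent $N(0,I/D)$ vectors, with no conditioning. Together they form a Gaussian vector $Z$. Formulas \eqref{eq:F} and \eqref{eq:Fz} still define the answers.

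\medskip\noindent\emph{Step 1: truncated losses.}
For $t\in[M]$, obtain $F^{(t)}(w;\zeta)$ from $F(w;\zeta)$ by replacing $\Gamma(\theta_k)$, $\Gamma(\alpha_k)$ and $(\theta_k-\frac18)_+^3$ with zero for all $k\ge t$. The two functions agree near every point at which
\begin{equation}\label{eq:safe}
\alpha_k<\tfrac18\quad\text{and}\quad\theta_k<\tfrac18\qquad\text{for all }k\ge t .
\end{equation}
With $n(\tau)=s_0+s_1\tau/M$, we have
\begin{equation}\label{eq:trunc}
F^{(t)}(w;\zeta)=V_t(w)-\Gamma(\tau-M)\,\Gamma_{t-1}\ip{\psi(p)}{a_t+\lambda\xi_t}+n(\tau)\ip p\chi,
\end{equation}
where the function $V_t$ is determined by $a_k,\xi_k$ for $k<t$.

\medskip\noindent\emph{Step 2: an ideal experiment.}
The experiment keeps a record and a current stage $t$, initially $1$. The keys $a_k$ with $k<t$ are in the record. A call $(w,i)$ is answered with the value and gradient of $F^{(t)}(\cdot\,;\zeta^i)$. For every call we record $\xi^i_1,\dots,\xi^i_{t-1}$ and the scalar $\ip{\psi(p)}{a_t}$. In addition:
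\begin{itemize}
\item For a repeated call, we record $\chi^i$ and $a_t+\lambda\xi^i_t$.
\item For a fresh call, we record $\ip{\psi(p)}{\xi^i_t}$ and $o=\chi^i-Q_i(a_t+\lambda\xi^i_t)$. Here $Q_i=0$ if $\tau\le M$, and $Q_i=\Gamma(\tau-M)\Gamma_{t-1}J(p)/n(\tau)$ otherwise. In both cases $\|Q_i\|\le1/s$.
\end{itemize}
The record determines the answer. For a repeated call this is immediate from \eqref{eq:trunc}. For a fresh call, the $p$-gradient is $\nabla_pV_t+n(\tau)o$. The value and the other derivatives need only the recorded scalars and $\ip p{\chi^i}$. The latter equals $\ip po+\ip{Q_ip}{a_t+\lambda\xi^i_t}$, and $Q_ip$ is a known multiple of $\psi(p)$.

After each call, if the conditional mean of $a_t$ given the record has norm at least $\frac1{16}$, we \emph{release} $a_t$: we record it and increase $t$ by one. The experiment stops if all $M$ keys have been released.

Every recorded item is a linear function of $Z$ whose coefficients are determined by the earlier record. By induction, the conditional law of $Z$ given the record is the Gaussian law obtained by conditioning on the realized linear functions as if they had been fixed in advance. In particular, keys beyond the current stage retain their prior law.

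\medskip\noindent\emph{Step 3: few keys are released.}
Let $\mathcal H_t$ be the record just before the release of $a_t$, or the final record if $a_t$ is never released. This is the record at a bounded stopping time, so the preceding description applies to it. Let $m_t$ and $\Sigma_t$ be the conditional mean and covariance of $a_t$ given $\mathcal H_t$. Let $N_t$ and $R_t$ count all calls and repeated calls made in stage $t$.

Call a sample \emph{single} if its only call in $\mathcal H_t$ is a fresh call made in stage $t$. The realized linear functions in $\mathcal H_t$ lie in the span of the following:
\begin{itemize}
\item[(a)] all $a_k$ and $\xi^i_k$ with $k\ne t$, the vectors $\xi^i_t$ of the single samples, and the vectors $\chi^i$ of all other samples;
\item[(b)] the vectors $a_t+\lambda\xi^i_t$, for the at most $R_t$ samples repeated in stage $t$;
\item[(c)] the vectors $\chi^i-Q_ia_t$, for the at most $N_t$ single samples;
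\item[(d)] at most $N_t$ scalars $\ip{\psi(p)}{a_t}$.
\end{itemize}
Conditioning a Gaussian vector on more linear functions can only decrease its covariance. We may therefore bound $\Sigma_t$ from below by using this list, regarded as fixed.

The items in (a) are independent of $a_t$ and (b)--(d) jointly. Given (b) and (c), the precision matrix of $a_t$ is at most
\[
\frac D2\Big(1+\frac{2R_t}{\lambda^2}+\frac{2N_t}{s^2}\Big)I .
\]
The trace of the covariance is then at least $2-4R_t/\lambda^2-4N_t/s^2$. Each scalar in (d) subtracts a positive semidefinite matrix of rank at most one and norm at most $2/D$. Since $D\ge s^2$,
\[
2-\tr\Sigma_t\le\frac{4R_t}{\lambda^2}+\frac{6N_t}{s^2}.
\]
Now $2=\E\|a_t\|^2=\E\|m_t\|^2+\E\tr\Sigma_t$, and a released key has $\|m_t\|\ge\frac1{16}$. Summing over $t$ and using \eqref{eq:budget},
\[
\E[\text{number of released keys}]\le256\sum_t\E\|m_t\|^2\le256\Big(\frac{4R}{\lambda^2}+\frac{6N}{s^2}\Big)\le\frac M8 .
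\]
So all keys are released with probability at most $\frac18$.

\medskip\noindent\emph{Step 4: unreleased keys are not guessed.}
Each query point, and the output, is a function of the record at that time. At that time every unreleased key has conditional mean of norm less than $\frac1{16}$ and conditional covariance at most $2I/D$. Each of its scores $\alpha_k,\theta_k$ is thus conditionally Gaussian, with mean below $\frac1{16}$ and variance at most $2/D$. It reaches $\frac18$ with probability at most $e^{-D/1024}$.

By a union bound, \eqref{eq:safe} fails at some query or at the output with probability at most $2M(N+1)e^{-D/1024}$. Outside this event and the event of Step 3, induction on the calls shows that the ideal run equals the true run, and the output has $\theta_M<\frac18$.

\medskip\noindent\emph{Step 5: bounded keys and samples.}
Let $\mathcal A$ be the event that all keys have norm in $[1,2]$ and all entries of the $N$ samples have norm at most $2$. By the chi-square tail bounds, $\Pr(\mathcal A^c)\le CMNe^{-D/C}$. For the stated $D$, this probability and that of Step 4 sum to at most $\frac18$. Hence, with probability at least $\frac34$, both $\mathcal A$ holds and the output has $\theta_M<\frac18$. The conditional probability given $\mathcal A$ is no smaller.

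Given $\mathcal A$, the samples are independent, are independent of the keys, and have the law specified in Section 3. Averaging over the coins and then fixing the keys completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:low}]
For the stated constraints,
\begin{equation}\label{eq:kkt}
\dist(0,\partial\mathcal L(x,y,z))^2\ge\|\nabla f(x)-z\|^2+\|z\|^2\ge\tfrac12\|\nabla f(x)\|^2 .
\end{equation}
Put $\gamma=16\sqrt\epsilon$, $c_1=1/(2048C_0^2)$, $c_2=2^{-15}c_1$ and $C_1=2/c_1$. Suppose that an $(N,R)$-algorithm succeeds on all the instances below. We show that $N\ge\mathcal N(R)/C$. We may assume $R\le N$, since replacing $R$ with $\min\{R,N\}$ only increases $\mathcal N(R)$. We may also assume $1\le N\le S^2T$: an algorithm with no calls can be given one, and $\mathcal N(R)\le3S^2T$.

\medskip\noindent\emph{Scaling.}
For $1\le\lambda\le c_1\min\{S,T\}$, let $f(x;\zeta)=\gamma\ell\,F(x/\ell;\zeta)$, where
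\[
\ell=\frac{2C_0\lambda\gamma}L,\qquad
M=\Big\lfloor\frac\Delta{C_0\gamma\ell}\Big\rfloor=\Big\lfloor\frac T{512C_0^2\lambda}\Big\rfloor,\qquad
s_0=\frac\sigma{4\gamma},\qquad s_1=\frac{\beta\ell M}{4\gamma}.
\]
Then $M\ge c_1T/\lambda\ge1$ and $\ell M\ge\Delta/(2C_0\gamma)$. It follows that
\[
C_0\lambda\le\frac S{2048C_0}\le s\le S .
\]
By Lemma~\ref{lem:reg}, each sample has Hessian at most $L/2+\beta/2\le L$. The gap is at most $C_0\gamma\ell M\le\Delta$, and $\|\nabla f\|^2\le C_0^2\gamma^2M\le L\Delta$. The noise is at most
\[
\gamma s\,\mathbf 1_{\{\|x\|>\ell M\}}+\tfrac12(\sigma+\beta\|x\|)\le\sigma+\beta\|x\|,
\]
because $\gamma s=(\sigma+\beta\ell M)/4$. We can take $D=O(S^2+\log T)$, which gives the stated dimension.

If \eqref{eq:budget} held, Lemmas~\ref{lem:stat} and~\ref{lem:info} would give $\|\nabla f\|\ge2\sqrt\epsilon$ at the output with probability at least $\frac34$. By \eqref{eq:kkt}, the expected squared residual would be at least $\frac32\epsilon$. So \eqref{eq:budget} fails, and
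\begin{equation}\label{eq:trade}
\frac N{(c_1S)^2}+\frac R{\lambda^2}>\frac{2c_2T}\lambda\qquad\text{for all }1\le\lambda\le c_1\min\{S,T\}.
\end{equation}
Now let $\lambda=1+R/(c_2T)$.

\medskip\noindent\emph{Case 1: $\lambda\le c_1\min\{S,T\}$.}
Since $R/\lambda\le c_2T$, \eqref{eq:trade} gives $N>c_1^2c_2S^2T/\lambda$. Moreover, $S^2T/\lambda\ge S\max\{S,T\}$ and $S^2T/\lambda\ge c_2S^2T^2/(R+T)$. This proves the claim.

\medskip\noindent\emph{Case 2: $\lambda>c_1\min\{S,T\}$.}
Then $R\ge\frac12c_1c_2T\min\{S,T\}$, so $\mathcal N(R)\le CS\max\{S,T\}$. If $S\le2T$, the claim follows from $N\ge R$.

If $S>2T$, then $\sigma/\sqrt\epsilon\ge S/2$, and it suffices to prove the standard bound $N\ge\sigma^2/(C\epsilon)$ (cf.\ \cite{acd}). In dimension one, let
\[
f(x;\zeta)=\frac{4\gamma^2}L\,\varphi\Big(\frac{Lx}{2\gamma}\Big)+\zeta x,\qquad\zeta\in\Big\{-\frac\sigma2,\frac\sigma2\Big\},\qquad\E\zeta=\pm\gamma .
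\]
Since $S,T\ge4096$, we have $\gamma\le\sigma/4$, so both laws exist. The samples are $L$-smooth, the noise is at most $\sigma$, the gap is at most $\gamma^2/L\le\Delta$, and $|f'|^2\le9\gamma^2\le L\Delta$.

The two laws of $\zeta$ have Kullback--Leibler divergence at most $22\gamma^2/\sigma^2$. If $N\le\sigma^2/(44\gamma^2)$, Pinsker's inequality bounds the total variation distance between the two outputs by $\frac12$. The two population derivatives differ by $2\gamma$ everywhere. So for one sign, the output has $|f'|\ge\gamma$ with probability at least $\frac14$. By \eqref{eq:kkt}, it is not $\epsilon$-stationary.
\end{proof}

\subsection{Analysis of Online SPIDER-ADMM}\label{app:up}
Write $d_k=x_{k+1}-x_k$, $e_k=v_k-\nabla f(x_k)$ and $r_k=Ax_k+By^k-c$.

\begin{proof}[Proof of Lemma~\ref{lem:admm}]
Steps 10 and 11 give $A^\top z_{k+1}=v_k+4Ld_k$. Hence $\omega_{k+1}:=A^\top z_{k+1}-\nabla f(x_{k+1})$ satisfies
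\begin{equation}\label{eq:om}
\|\omega_{k+1}\|\le\|e_k\|+5L\|d_k\| .
\end{equation}
For $k\ge1$ we have $A^\top(z_{k+1}-z_k)=e_k+4Ld_k-\omega_k$. By the choice of $z_0$, we also have $z_1-z_0=4L(AA^\top)^{-1}Ad_0$. The triangle inequality in $\ell_2$ yields
\begin{equation}\label{eq:z}
\sigma_A\sum_{k=0}^{K-1}\|z_{k+1}-z_k\|^2\le\big(2\sqrt{\mathcal E}+9L\sqrt X\big)^2\le8\mathcal E+162L^2X .
\end{equation}

Next we track $\mathcal L_\rho$. Step 9 decreases it by at least $\frac L2\|y^{k+1}-y^k\|^2$. Comparing $x_{k+1}$ with $x_k$ in step 10 and using the smoothness of $f$, that step changes it by at most
\[
-\ip{e_k}{d_k}-\frac{3L}2\|d_k\|^2\le\frac{\|e_k\|^2}{2L}-L\|d_k\|^2 .
\]
Step 11 increases it by $\|z_{k+1}-z_k\|^2/\rho$. Summing and using \eqref{eq:z},
\begin{equation}\label{eq:desc}
\mathcal L_\rho(x_K,y^K,z_K)\le f(x_0)+g(y^0)-LX-\frac L2Y+\frac{\mathcal E}{2L}+\frac{8\mathcal E+162L^2X}{500L}.
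\end{equation}

To bound the left side from below, let $h=A^\top(AA^\top)^{-1}r_K$. Then $Ah=r_K$, $\|r_K\|^2\ge\sigma_A\|h\|^2$, and $(x_K-h,y^K)$ is feasible. Let $P^*$ be the infimum of \eqref{eq:P}. Smoothness gives $f(x_K)-\ip{\nabla f(x_K)}h+g(y^K)\ge P^*-\frac L2\|h\|^2$. With \eqref{eq:om}, we obtain
\[
\mathcal L_\rho(x_K,y^K,z_K)\ge P^*-\ip{\omega_K}h+\frac{499L}2\|h\|^2\ge P^*-\frac{2\mathcal E+50L^2X}{998L}.
\]
Together with \eqref{eq:desc}, this gives $\frac L2(X+Y)\le\Delta+\mathcal E/L$, which is the first claim.

It remains to bound the residual at iterate $k+1$. Its $x$-part is bounded by \eqref{eq:om}. Its feasibility part has norm $\|z_{k+1}-z_k\|/\rho$, which is controlled by \eqref{eq:z} and $L\ge1$. For its $y$-part, the optimality condition of step 9 gives
\[
\rho B_j^\top\Big(Ad_k+\sum_{i>j}B_i(y_i^{k+1}-y_i^k)\Big)-H_j(y_j^{k+1}-y_j^k)\in\partial g_j(y_j^{k+1})-B_j^\top z_{k+1}.
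\]
Thus the squared residuals sum to at most a constant times $\mathcal E+L^2(X+Y)$, where the constant depends only on the stated quantities. The first claim now implies the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:up}]
Let $k'=q\lfloor k/q\rfloor$. For $k>k'$, the increment $e_k-e_{k-1}$ has conditional mean zero and conditional second moment at most $L^2\|d_{k-1}\|^2/b_2$. Using Assumption~\ref{a2} at $x_{k'}$,
\[
\E\|e_k\|^2\le\frac{2\sigma^2+2\beta^2\,\E\|x_{k'}-x_0\|^2}{b_1}+\frac{L^2}{b_2}\sum_{i=k'}^{k-1}\E\|d_i\|^2 .
\]
This inequality and Lemma~\ref{lem:admm}, applied with increasing horizons, show by induction that all these expectations are finite. Since $\|x_{k'}-x_0\|^2\le KX$, summing over $k$ gives
\[
\E\,\mathcal E\le\frac{2K\sigma^2}{b_1}+\Big(\frac{2\beta^2K^2}{b_1}+\frac{qL^2}{b_2}\Big)\E X
\le\frac{2K\sigma^2}{b_1}+\frac{L^2}4\E X
\le\frac{2K\sigma^2}{b_1}+\frac{L\Delta+\E\,\mathcal E}2 .
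\]
So $\E\,\mathcal E\le L\Delta+4K\sigma^2/b_1$. By Lemma~\ref{lem:admm}, the expected squared residual of the output is at most
\[
C_A\Big(\frac{2L\Delta}K+\frac{4\sigma^2}{b_1}\Big)\le\epsilon .
\]

If $q=1$ there are no repeated calls. Otherwise there are at most $8qK\le R$. The total number of calls is at most $(1+K/q)b_1+16qK$. Finally, $K=\Theta(T)$, $b_1=O(S^2)$, and
\[
\tfrac13\min\Big\{1+\frac R{8K},\,S\Big\}\le q\le S .
\]
The total is therefore $O\big(S^2+ST+S^2T^2/(R+T)\big)$.
\end{proof}

\end{document}
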